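# Efficient Whittle Index Learning for Wireless Edge Caching with Arbitrary Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a Whittle index can be learned from one trajectory of a threshold policy when Q-functions are approximated with $d$ linear features. Xiong, Wang, Li and Singh stated an $\mathcal O(n^{-2/3})$ mean-square bound for this task, and later work on two-timescale stochastic approximation gives $\mathcal O(1/n)$. These bounds assume a stable recursion and measure the distance to its equilibrium, which need not be the Whittle index. We design an algorithm with the same sampling policy and the same $\mathcal O(d)$ cost per transition, and bound its distance to the true index for every feature map. After $K$ returns to the threshold, its root-mean-square error is $\mathcal O(K^{-1/2})$ with a feature-independent constant. Our main theorem refines this into the Cramér–Rao term, with constant one, plus the *product* of two approximation errors and explicit remainders. The bound involves neither $d$ nor any eigenvalue of the feature covariance, and covers both discounted and average cost. We prove that the leading constant, the product term and the price of guarding against poor features are all unavoidable. For the caching queue, $\mathcal O(\log^2K)$ features attain the Cramér–Rao constant uniformly in the buffer size and the discount factor.

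**Index Terms:** Wireless Edge Caching, Restless Bandits, Whittle Index, Linear Function Approximation, Finite-Time Analysis.

## I. Introduction

A wireless edge server can store only a small part of the catalog that its users request. Choosing what to store so as to keep latency low is a restless bandit problem, with one request queue per content. The Whittle index policy [2] caches the contents whose queues have the largest indices. These indices depend on request rates and channel quality, so they have to be learned.

### A. Whittle Index based Q-learning with Linear Function Approximation

Xiong, Wang, Li and Singh [1] proposed Q$^+$-Whittle-LFA for this purpose. To learn the index of state $R$, it follows the policy with threshold $R$. It updates a Q-function under linear function approximation (LFA) on a fast timescale, and the index on a slow one. Their main theorem states a mean-square error of $\mathcal O(n^{-2/3})$ after $n$ transitions. General results on two-timescale stochastic approximation (2TSA) have since reached $\mathcal O(1/n)$ [4], [5], which settles the exponent.

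Three issues remain. First, stability of the recursion is assumed. Second, its equilibrium depends on the features and can differ from the Whittle index. Third, the $\mathcal O(1/n)$ step sizes and constants depend on a contraction modulus that deteriorates with the conditioning of the features. This matters in caching, where the probability of a long queue decays faster than exponentially.

### B. Efficient Index Learning with Arbitrary Features

We address these issues with a regenerative algorithm, which we call R-Whittle-LFA. It observes $K$ cycles between visits to $R$, so its expected number of transitions is proportional to $K$. Our main result, Theorem 1, bounds its root-mean-square error by
$$
\frac{\sigma}{\sqrt K}+C\min\Big\{\varepsilon_Q\varepsilon_w+\sqrt{\tfrac{\Lambda(\varepsilon_w^2+\gamma)}{K}},\ \frac b{\sqrt K}\Big\}+\frac{Ce^{-b^2/C}}{\sqrt K}.
$$
Here $\gamma$ is the step size and $b\ge1$ is a tuning parameter. The quantities $\sigma$, $C$ and $\Lambda$ do not depend on the features. The features enter only through $\varepsilon_Q$ and $\varepsilon_w$, the regularized errors with which they approximate the Q-functions and two occupancy ratios.

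Thus every feature map yields the true index at the parametric rate. Moreover, approximation errors of order $o(K^{-1/4})$ already give the leading constant $\sigma$. Theorem 2 gives lower bounds for the constant $\sigma$, for the product $\varepsilon_Q\varepsilon_w$ and for the trade-off in $b$. Section VII specializes the upper bound to the queue of [1].

## II. Related Work

We discuss three related areas and indicate the ideas that we take from each.

**Whittle Index Learning and 2TSA.** Avrachenkov and Borkar [7] proved asymptotic convergence of tabular Whittle index Q-learning. The analysis in [1] builds on Doan [3]. Its extension to neural networks [8] carries an additive approximation error. Chandak, Haque and Bambos [4] obtained $\mathcal O(1/n)$ under Markovian noise when the slow update is noiseless, as it is in [1]. Chandak [5] allowed martingale noise in both updates. Sarkar and Aggarwal [6] showed in a normal form how nonlinearity limits the rate and how bias tracking restores it. The results in [3]–[6] assume stable mean dynamics and concern their equilibrium. Our ratio formula for the index is a form of the marginal productivity index [9].

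**Temporal Difference (TD) Learning.** Iterate averaging goes back to Ruppert and to Polyak and Juditsky [10]. Fast rates without a smallest eigenvalue were obtained for least squares in [11], and for TD(0) with i.i.d. samples by Kobeissi and Berthier [12]. Lee and Orabona [13] obtained robust and fast rates with a single step size. These works bound the error of the approximating function, whereas we need the sharp constant and the misspecification error of one functional. Our energy norm is a per-cycle version of the one in [14]. Cheikhi and Russo [15] quantified the asymptotic advantage of tabular TD over Monte Carlo.

**Functional Estimation.** Products of errors are familiar from doubly robust policy evaluation [16] and from adjoint error analysis [17]. Lower bounds of product form were proved for other functionals in [18]. We obtain the product in finite time for a first-order recursion that never estimates an occupancy ratio. Our clipping step is a limited translation rule in the sense of Efron and Morris [19], and its lower bound uses the constrained risk idea of Brown and Low [20].

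## III. System Model and Problem Formulation

### A. System Model

Lagrangian relaxation of the cache constraint leaves one MDP, or *arm*, per content [1]. We fix one arm.

**States and Actions.** The state $s\in\{0,\dots,S_{\max}\}$ counts outstanding requests. Action $1$ (active) caches the content, and action $0$ (passive) does not.

**Transitions and Cost.** The kernel $p(s'|s,a)$ is arbitrary and unknown. Under subsidy $W$, one step costs $c(s,a)-W(1-a)$. The discount factor is $\alpha\in(0,1]$, where $\alpha=1$ means average cost.

**Caching Arm.** The arm of [1] has $c(s,a)=s$. It moves to $\min(s+1,S_{\max})$ with probability $\lambda/(\lambda+\nu sa)$, and to $s-1$ otherwise.

### B. Problem Formulation

Fix a state $R$. As in [1], the learner follows the policy $\pi_R$ that is passive below $R$, is active above $R$, and tosses a fair coin at $R$. Write
$$X_t=(S_t,A_t),\qquad x_a=(R,a),\qquad \tau=\min\{t\ge1:S_t=R\}.$$
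A *cycle* is the path $X_0,\dots,X_{\tau-1}$ started from $S_0=R$. We suppose throughout that it is almost surely finite. Then $\tau$ has a geometric tail, and a single trajectory splits into i.i.d. cycles. The goal is to estimate the index of $R$ from $K$ cycles.

Let $\mu(x)$ be the expected number of visits to $x$ in a cycle, and let $\mathcal X=\{x:\mu(x)>0\}$. We write $\|f\|_\mu^2=\sum_x\mu(x)f(x)^2$ and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$, where $\|\cdot\|$ is the Euclidean norm.

## IV. Whittle Index Policy

We first express the index through quantities that involve only one cycle. Define the row vectors
$$
u(s,a)=\big(c(s,a),\,1-a,\,1\big),\qquad Q(x)=\mathbb E\Big[\sum_{t<\tau}\alpha^tu(X_t)\,\Big|\,X_0=x\Big].
$$
The coordinates $Q^1,Q^2,Q^3$ measure cost, passive time and total time. Let $U$ be the $2\times3$ matrix with rows $Q(x_a)=(J_a,P_a,T_a)$, and put $D=P_0T_1-P_1T_0$. Let $\pi_R^a$ be the threshold policy that always takes action $a$ at $R$. All proofs are in the appendices.

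**Proposition 1.** *If $D\neq0$, then $\pi_R^0$ and $\pi_R^1$ have the same cost from $R$ at exactly one subsidy, namely*
$$
W(R)=\frac{J_0T_1-J_1T_0}{P_0T_1-P_1T_0}.\tag{1}
$$
*For the caching arm with $1\le R<S_{\max}$, $D$ is bounded below by a positive number that depends only on $\lambda/\nu$ and $R$.*

**Remark 1.** The algorithm of [1] rests on a threshold structure: both $\pi_R^0$ and $\pi_R^1$ are optimal when the subsidy equals the Whittle index of $R$. Under this structure, (1) is the Whittle index. Our upper bounds hold for (1) whether or not the structure is present.

**Assumption 1.** $D\ne0$, and $|W(R)|\le\overline W$ for a known $\overline W$.

Let $\beta=(J_a-W(R)P_a)/T_a$, which does not depend on $a$, and let $z=(1,-W(R),-\beta)^\top$. Then $Uz=0$. The relative value function is $V(s)=Q(s,\pi_R(s))z$ for $s\neq R$, with $V(R)=0$.

For $x,y\in\mathcal X$, define the *occupancy ratio*
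$$
w_x(y)=\frac1{\mu(y)}\,\mathbb E\Big[\sum_{t<\tau}\alpha^t\mathbf 1\{X_t=y\}\,\Big|\,X_0=x\Big].
$$
Let $1/\kappa_x$ be the probability that a cycle visits $x$. The strong Markov property gives $0\le w_x\le\kappa_x$. We abbreviate $w_a=w_{x_a}$ and note that $\kappa_{x_a}=2$. Finally, set
$$
w_*=\frac{T_1w_0-T_0w_1}{D},\qquad
\sigma^2=\alpha^2\sum_x\mu(x)\,w_*(x)^2\operatorname{Var}_{s'\sim p(\cdot|x)}V(s').\tag{2}
$$

## V. Regenerative Whittle Index Learning with LFA

Let $\phi:\mathcal X\to\mathbb R^d$ be any map with $\|\phi(x)\|\le1$. Its coordinates may be linearly dependent, and they need not represent $Q$.

Q$^+$-Whittle-LFA cannot handle all such maps. For example, its index iterate never moves when $\phi(x_0)=\phi(x_1)$. We therefore change it in three ways:

- We stop bootstrapping at $R$ and learn the three coordinates of $Q$, none of which depends on the subsidy.
- We solve for the index by (1), in place of a slow recursion.
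- We keep the result close to a Monte Carlo estimate built from the same cycles.

**Algorithm 1: R-Whittle-LFA for threshold $R$.** The inputs are $K$, $\gamma>0$, $b\ge1$ and $\overline W$.

1. Set $\Theta_0=0\in\mathbb R^{d\times3}$ and $\widetilde U=0\in\mathbb R^{2\times3}$.
2. For $k=1,\dots,K$, observe one cycle. Add $\frac2K\sum_{t<\tau}\alpha^tu(X_t)$ to row $A_0$ of $\widetilde U$, and set
$$
\Theta_k=\Theta_{k-1}+\gamma\sum_{t<\tau}\phi(X_t)\Big[u(X_t)+\alpha\mathbf 1_{\{t+1<\tau\}}\phi(X_{t+1})^\top\Theta_{k-1}-\phi(X_t)^\top\Theta_{k-1}\Big].\tag{3}
$$
3. Let $\overline\Theta=\frac1K\sum_{k=0}^{K-1}\Theta_k$, and let $\widehat U$ have rows $\phi(x_a)^\top\overline\Theta$.
4. Clip each entry of $\widehat U$ to within $b/\sqrt K$ of the corresponding entry of $\widetilde U$. Call the result $\check U$.
5. Evaluate (1) at $\check U$, clip it to $[-\overline W,\overline W]$, and return it as $\widehat W$. Return $0$ if the denominator vanishes.

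Every sum can be accumulated online. The algorithm therefore uses $\mathcal O(d)$ memory and $\mathcal O(d)$ operations per transition.

## VI. Finite-Time Performance Analysis

### A. Energy Form and Approximation Errors

For a function $f$ on $\mathcal X$, write $f_t=f(X_t)$ along cycle $k$, with the convention $f_{-1}=f_\tau=0$. Define
$$
\mathcal E_k(v,f)=\sum_{t<\tau}v_t(f_t-\alpha f_{t+1}),\qquad \mathcal E=\mathbb E\,\mathcal E_1,\qquad |f|_{\mathcal E}^2=\mathcal E(f,f).
$$
Lemma 1 below shows that $\mathcal E_k(f,f)\ge0$ and that $|\cdot|_{\mathcal E}$ is a norm.

Put $\|f\|_*=\max_x|f(x)|/\|Q(x)\|$, and note that $\|Q(x)\|\ge1$. For a nonnegative function $Y$ of the first cycle, let
$$
[Y]=\sup_{f\neq0}\frac{\mathbb E[Y\mathcal E_1(f,f)]}{|f|_{\mathcal E}^2+\|f\|_*^2/K}.
$$
We measure the size of a cycle by
$$
Z=\sum_{t<\tau}\big(\|u(X_t)\|+2\|Q(X_t)\|\big),\qquad L=\max\{\mathbb E\tau,[\tau]\},\qquad\Lambda=\max\{1,[\tau Z^2]\}.
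$$
None of these involves the features. For a fixed arm, $L$ and $\Lambda$ are bounded in $K$, because $\mathcal X$ is finite.

With $\rho=1/(\gamma K)$, the approximation errors are
$$
\varepsilon(g)^2=\min_{\theta\in\mathbb R^d}\big\{\|g-\phi^\top\theta\|_\mu^2+\rho\|\theta\|^2\big\},\qquad
\varepsilon_Q=\max_j\varepsilon(Q^j),\qquad\varepsilon_w=\max_a\varepsilon(w_a).\tag{4}
$$

### B. Finite-Time Analysis of R-Whittle-LFA

**Theorem 1.** *Let Assumption 1 hold. There is a constant $C$, depending only on upper bounds for $\mathbb EZ^4$, $1/|D|$ and $\overline W$, such that the following hold for all $\alpha\in(0,1]$, $K\ge1$, $b\ge1$ and all feature maps of any dimension.*

*(i) For every $\gamma>0$, we have $\mathbb E(\widehat W-W(R))^2\le Cb^2/K$.*

*(ii) If $1/K\le\gamma\le1/(8L)$, then*
$$
\|\widehat W-W(R)\|_{L^2}\le\frac\sigma{\sqrt K}+C\min\Big\{\Delta,\frac b{\sqrt K}\Big\}+\frac{Ce^{-b^2/C}}{\sqrt K},\tag{5}
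$$
*where $\Delta=\varepsilon_Q\varepsilon_w+\sqrt{\Lambda(\varepsilon_w^2+\gamma)/K}$.*

The first term in (5) is the statistical error, the second is the effect of the features, and the third is the cost of clipping. The choice $\gamma=K^{-1/3}$, $b=\log K$ requires no knowledge of the arm. For a fixed arm and any sequence of feature maps with $\varepsilon_w\to0$ and $\varepsilon_Q\varepsilon_w=o(K^{-1/2})$, it gives
$$
\limsup_{K\to\infty}K\,\mathbb E(\widehat W-W(R))^2\le\sigma^2 .
$$

The main step is an expansion of every learned Q-value. Define the TD error of the true Q-function and its weighted sum over cycle $k$ by
$$
\delta_t=u(X_t)+\alpha Q_{t+1}-Q_t,\qquad\xi_k(v)=\sum_{t<\tau}v_t\delta_t .
$$

**Proposition 2.** *Let $1/K\le\gamma\le1/(8L)$, $x\in\mathcal X$ and $j\in\{1,2,3\}$. Let $\bar\theta$ be column $j$ of $\overline\Theta$, and put $H=\varepsilon(w_x)^2+\gamma\kappa_x^2\,\mathbb E\tau^2$. Then*
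$$
\Big\|\phi(x)^\top\bar\theta-Q^j(x)-\frac1K\sum_{k=1}^K\xi^j_k(w_x)\Big\|_{L^2}\le12\Big(\varepsilon(Q^j)\,\varepsilon(w_x)+\sqrt{\Lambda H/K}\Big).
$$

If $Q^j=\phi^\top\theta^*$, then $\varepsilon(Q^j)^2\le\|\theta^*\|^2/(\gamma K)$. A small constant step size therefore gives mean-square error $\mathcal O(1/K)$ for every such Q-value, without clipping.

**Remark 2.** Part (i) of Theorem 1 reflects the classical rate of regenerative Monte Carlo. The substance of the theorem is part (ii). The Monte Carlo variance can exceed $\sigma^2$ by an arbitrarily large factor, as Appendix C shows.

**Remark 3.** The $K$ cycles use $n=K\,\mathbb E\tau$ transitions on average, so the rates above are $\mathcal O(1/n)$ in mean square. By Markov's inequality for the fourth moment, the cycles use more than $(1+K^{-1/8})n$ transitions with probability $\mathcal O(K^{-3/2})$. Returning $0$ in that case adds $\mathcal O(K^{-3/4})$ to (5).

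**Remark 4.** We use neither the Lipschitz, stability and independence conditions of [1, Assumptions 2–4] nor any result of [1]. Read literally, the hypotheses of [1, Theorem 1] cannot all hold: its slow step size $\eta_0(n+1)^{-10/9}$ is summable, contrary to its Assumption 5. We therefore regard the $\mathcal O(1/n)$ bound of [4] as the benchmark.

### C. Lower Bounds

An *estimator* below is any function of $K$ cycles of $\pi_R$, with unrestricted memory and computation.

**Theorem 2.** *(i) Consider any arm with $D\neq0$. There is a smooth family of kernels $p_h$, with $p_0=p$ and the same support as $p$, such that every sequence of estimators satisfies*
$$
\liminf_{K\to\infty}\ \sup_{|h|\le K^{-1/4}}K\,\mathbb E_h(\widehat W-W_h(R))^2\ge\sigma^2 .
$$

*(ii) Let $K\ge1$, $\omega_1,\omega_2\in(0,\frac12]$ and $\omega=\omega_1\omega_2$. There is a finite family of indexable arms, with common costs and five common features, that has the following properties.*

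- *Every arm has the threshold structure of Remark 1, and $Z$, $1/|D|$, $\overline W$, $L$, $\Lambda$ are bounded by an absolute constant.*
- *Every arm has $\varepsilon_Q^2\le\omega_1^2+C\rho$, $\ \varepsilon_w^2\le\omega_2^2+C\rho$ and $\sigma^2\le4(\omega_1^2+\omega_2^2)$, with $C$ absolute.*
- *One arm, the null arm, has $\sigma=0$, and its $Q^j$ and $w_a$ lie in the span of the features.*
- *If an estimator has $L^2$ error at most $\frac14\alpha^2\omega e^{-K\omega^2/2}$ on the null arm, then it has $L^2$ error at least $\frac12\alpha^2\omega$ on another arm.*

Part (i) identifies $\sigma^2$ as the Cramér–Rao constant when transition probabilities are unknown state by state. Part (ii) has two consequences.

*The product is necessary.* If $\omega\le K^{-1/2}$, every estimator has error at least $\alpha^2\omega_1\omega_2/7$ on some arm of the family. If also $\omega_1,\omega_2\ge K^{-1/3}$, then (5) with $\gamma=K^{-1/3}$ and $b=\log K$ is $\mathcal O(\omega_1\omega_2)$ on the whole family. The two bounds match.

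*The trade-off in $b$ is necessary.* Take $\omega=b/\sqrt K\le1/4$. An estimator with error below $\alpha^2b/(2\sqrt K)$ on every arm has error above $\alpha^2be^{-b^2/2}/(4\sqrt K)$ on the null arm. On that arm, the first two terms of (5) are $\mathcal O(K^{-2/3})$ when $\gamma=K^{-1/3}$. Hence the last term of (5) cannot be removed, and its decay in $b$ is correct up to the constant in the exponent.

## VII. Application to Wireless Edge Caching

For the caching arm, the constants in Theorem 1 do not deteriorate as the buffer grows or as $\alpha\to1$.

**Corollary 1.** *Consider the caching arm with $1\le R<S_{\max}$ and $|W(R)|\le\overline W$. There is a constant $C$, depending only on $\lambda/\nu$, $R$ and $\overline W$, such that the following hold for all $S_{\max}$, all $\alpha\in(0,1]$ and all $K\ge3$.*

*(i) With $b=1$, every feature map gives $\mathbb E(\widehat W-W(R))^2\le C/K$.*

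*(ii) Suppose that the features include $\frac12\mathbf 1_{\{x\}}$ for each $x=(s,a)\in\mathcal X$ with $s\le R+\log^2K$. With $\gamma=K^{-1/3}$ and $b=\log K$,*
$$
\|\widehat W-W(R)\|_{L^2}\le\frac{\sigma}{\sqrt K}+\frac{C\log^6K}{K^{2/3}} .
$$

Part (ii) needs at most $\log^2K+3$ features. It remains valid when any number of further features is added, however badly conditioned they are, provided $\|\phi\|\le1$.

## VIII. Conclusion

We proved a finite-time bound on the error to the true Whittle index under arbitrary linear features. It has the optimal leading constant, and the features enter through a product of approximation errors that cannot be avoided in general.

The result has three limitations. It concerns a modified algorithm, since Q$^+$-Whittle-LFA itself fails for some features. Its constants grow with the cycle length, so they are large for thresholds that are rarely visited. Finally, the lower bounds fix the sampling policy and concern general arms; they do not apply to a learner who knows that the kernel is determined by $\lambda/\nu$ alone.

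## Appendix A. Proof of Proposition 1

Let $\alpha<1$. The cost $\mathcal V$ of $\pi_R^a$ from $R$ satisfies
$$
\mathcal V=J_a-WP_a+\mathbb E[\alpha^\tau\mid X_0=x_a]\,\mathcal V .
$$
Since $1-\mathbb E[\alpha^\tau\mid X_0=x_a]=(1-\alpha)T_a$, we get $(1-\alpha)\mathcal V=(J_a-WP_a)/T_a$. For $\alpha=1$, the same ratio is the average cost by the renewal-reward theorem. Equating the ratios for $a=0$ and $a=1$ gives (1).

For the caching arm, let $p_s=\lambda/(\lambda+\nu s)$, $q_s=1-p_s$ and $T_+=Q^3(R+1,1)$. Conditioning on the first step gives
$$
P_0=1,\quad T_0=1+\alpha T_+,\quad P_1=\alpha q_R,\quad T_1=1+\alpha(p_RT_++q_R).
$$
Hence $D=1-\alpha(\alpha q_R-p_R)T_+$. If $q_R\le p_R$, then $D\ge1$. Otherwise the queue has drift at most $-(q_{R+1}-p_{R+1})<0$ above $R$, so $T_+\le1/(q_{R+1}-p_{R+1})$. It follows that
$$
D\ge1-\frac{q_R-p_R}{q_{R+1}-p_{R+1}}>0.\qquad\blacksquare
$$

## Appendix B. Proof of Theorem 1

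We use three lemmas. They concern the energy form, the mean of the iterates, and an adjoint recursion that runs backward through the cycles. When one argument of a form is $\phi$, the form is applied coordinatewise.

**Lemma 1.** *On every cycle,*
$$
\sum_{t<\tau}(f_t-\alpha f_{t\pm1})^2\le2\mathcal E_k(f,f),\qquad\max_tf_t^2\le2\tau\mathcal E_k(f,f).\tag{6}
$$
*Consequently, $|\cdot|_{\mathcal E}$ is a norm, and*
$$
\max\{|\mathcal E(v,f)|,\ |\mathcal E(f,v)|\}\le\sqrt2\,\|v\|_\mu|f|_{\mathcal E},\tag{7}
$$
$$
\|\mathcal E_k(f,\phi)\|^2\le2\tau\mathcal E_k(f,f),\qquad
\max\{\|\mathcal E(\phi,f)\|^2,\|\mathcal E(f,\phi)\|^2\}\le2L|f|^2_{\mathcal E}.\tag{8}
$$
*Moreover, $\mathcal E(w_x,f)=f(x)$ and $\mathbb E\xi_k(v)=0$ for all deterministic $f$ and $v$.*

*Proof.* Shifting the index of summation gives $\mathcal E_k(v,f)=\sum_t(v_t-\alpha v_{t-1})f_t$. Now sum the identity
$$
2f_t(f_t-\alpha f_{t\pm1})=(f_t-\alpha f_{t\pm1})^2+f_t^2-\alpha^2f_{t\pm1}^2
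$$
over $0\le t<\tau$. The last two terms have a nonnegative sum, which proves the first part of (6). The second part follows from $f_t=\sum_{t\le i<\tau}\alpha^{i-t}(f_i-\alpha f_{i+1})$ and Cauchy–Schwarz. It shows that $\mathcal E(f,f)>0$ for $f\ne0$.

Inequalities (7) and (8) follow from the two expressions for $\mathcal E_k$, using (6), Cauchy–Schwarz, $\|\phi\|\le1$ and $\mathbb E\tau\le L$.

Let $\mathsf P$ be the kernel of $X_t$, killed on return to $R$. By the Markov property,
$$
\mathcal E(v,f)=\sum_y\mu(y)v(y)(f-\alpha\mathsf Pf)(y).
$$
The vector $(\mu(y)w_x(y))_y$ is row $x$ of $(I-\alpha\mathsf P)^{-1}$, so $\mathcal E(w_x,f)=f(x)$. Finally, $Q=u+\alpha\mathsf PQ$, so the $\delta_t$ are martingale differences within a cycle. $\blacksquare$

Lemmas 2 and 3 assume $1/K\le\gamma\le1/(8L)$. In particular, $\gamma\le1/8$ and $1/K\le\rho$.

**Lemma 2.** *Fix a function $g$. Let $m_0=0$, $r_k=g-\phi^\top m_k$ and $m_{k+1}=m_k+\gamma\mathcal E(\phi,r_k)$. Then*
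$$
\frac1K\sum_{k=0}^{K-1}|r_k|^2_{\mathcal E}\le4\varepsilon(g)^2,\qquad\max_{k\le K}\sqrt\rho\,\|m_k\|\le3\varepsilon(g).
$$
*The same holds with $\mathcal E(r_k,\phi)$ in place of $\mathcal E(\phi,r_k)$.*

*Proof.* Let $\theta^\circ$ attain the minimum in (4), and let $r^\circ=g-\phi^\top\theta^\circ$. By (7),
$$
2(m_k-\theta^\circ)^\top\mathcal E(\phi,r_k)=2\mathcal E(r^\circ-r_k,r_k)\le4\|r^\circ\|_\mu^2-\tfrac32|r_k|^2_{\mathcal E}.\tag{9}
$$
Together with (8), this gives
$$
\|m_{k+1}-\theta^\circ\|^2\le\|m_k-\theta^\circ\|^2-\gamma|r_k|^2_{\mathcal E}+4\gamma\|r^\circ\|_\mu^2 .
$$
Summing and multiplying by $\rho$, we obtain for every $k\le K$
$$
\rho\|m_k-\theta^\circ\|^2+\frac1K\sum_{i<k}|r_i|^2_{\mathcal E}\le4\varepsilon(g)^2.
$$
Both claims follow, since $\sqrt\rho\|\theta^\circ\|\le\varepsilon(g)$. The bounds used from Lemma 1 hold for both orders of the arguments, which gives the last statement. $\blacksquare$

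Fix $x\in\mathcal X$, and write $w=w_x$ and $\kappa=\kappa_x$. The adjoint recursion, which is used only in the analysis, is
$$
\zeta_K=0,\qquad v_k=\phi^\top\zeta_k,\qquad\zeta_{k-1}=\zeta_k+\gamma\big(\phi(x)-\mathcal E_k(v_k,\phi)\big).\tag{10}
$$
The function $v_k$ depends only on cycles $k+1,\dots,K$, so it is independent of cycle $k$.

**Lemma 3.** *Let $h_k=w-v_k$, and let $H$ be as in Proposition 2. Then*
$$
\frac1K\sum_{k=1}^K\mathbb E\big[|h_k|_{\mathcal E}^2+\|h_k\|_*^2/K\big]\le13H,\tag{11}
$$
$$
\max_{k,y}\mathbb E\,v_k(y)^2\le27\,\varepsilon(w)^2/\rho.\tag{12}
$$

*Proof of (11).* Since $\phi(x)=\mathcal E(w,\phi)$,
$$
\gamma^{-1}(\zeta_{k-1}-\zeta_k)=\mathcal E_k(h_k,\phi)-(\mathcal E_k-\mathcal E)(w,\phi).
$$
Given $\zeta_k$, this vector has mean $\mathcal E(h_k,\phi)$. Because $0\le w\le\kappa$, we have $\|\mathcal E_k(w,\phi)\|\le\kappa\tau$. By (8) and the definition of $L$, its conditional second moment is therefore at most
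$$
4L\big(|h_k|^2_{\mathcal E}+\|h_k\|_*^2/K\big)+2\kappa^2\mathbb E\tau^2 .
$$
Let $\zeta^\circ$ attain $\varepsilon(w)$, and put $h^\circ=w-\phi^\top\zeta^\circ$ and $a_k=\mathbb E\|\zeta_k-\zeta^\circ\|^2$. Then
$$
\mathbb E\|h_k\|_*^2\le3(\kappa^2+\|\zeta^\circ\|^2+a_k).\tag{13}
$$
Bounding the cross term as in (9) and using $4\gamma L\le1/2$, we get
$$
\begin{aligned}
a_{k-1}&\le a_k-\gamma\mathbb E|h_k|^2_{\mathcal E}+4\gamma\|h^\circ\|_\mu^2+\frac{3\gamma}{2K}(\kappa^2+\|\zeta^\circ\|^2+a_k)+2\gamma^2\kappa^2\mathbb E\tau^2\\
&\le(1+2\gamma/K)\,a_k-\gamma\mathbb E|h_k|^2_{\mathcal E}+4\gamma H .
\end{aligned}
$$
The second line uses $1/K\le\min(\rho,\gamma)$. Since $a_K\le H/\rho$ and $\gamma K=1/\rho$, it follows that $a_k\le5e^{1/4}H/\rho\le7H/\rho$ for all $k$.

Summing the recursion now gives
$$
\frac1K\sum_k\mathbb E|h_k|^2_{\mathcal E}\le(5+14\gamma)H\le7H.
$$
By (13), $\mathbb E\|h_k\|_*^2/K\le3(\kappa^2/K+8\gamma H)\le6H$. This proves (11).

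*Proof of (12).* For deterministic $f$, Cauchy–Schwarz, (6) and the independence of $v_k$ from cycle $k$ give
$$
\mathbb E\,\mathcal E_k(v_k,f)^2\le2L\max_y\mathbb Ev_k(y)^2\,\big(|f|^2_{\mathcal E}+\|f\|_*^2/K\big).\tag{14}
$$
The means $\mathbb E\zeta_k$ follow the second recursion of Lemma 2, in reversed time and with $g=w$. Hence $\|\mathbb E\zeta_k\|^2\le M:=9\varepsilon(w)^2/\rho$.

Let $c_k=M(1+\gamma/K)^{K-k}$. We show by backward induction that $\operatorname{Cov}(\zeta_k)\preceq c_kI$. This is clear for $k=K$. If it holds for $k$, then $\mathbb Ev_k(y)^2\le M+c_k\le2c_k$ for all $y$. For $\theta\in\mathbb R^d$ and $f=\phi^\top\theta$, (10) reads
$$
\theta^\top\zeta_{k-1}=\gamma f(x)+\zeta_k^\top\big(\theta-\gamma\mathcal E(\phi,f)\big)-\gamma(\mathcal E_k-\mathcal E)(v_k,f).
$$
The last term has mean zero given $\zeta_k$. Also, (8) gives $\|\theta-\gamma\mathcal E(\phi,f)\|^2\le\|\theta\|^2-\gamma|f|^2_{\mathcal E}$. With (14) and $\|f\|_*\le\|\theta\|$, we obtain
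$$
\operatorname{Var}(\theta^\top\zeta_{k-1})\le c_k\big(\|\theta\|^2-\gamma|f|^2_{\mathcal E}\big)+4\gamma^2Lc_k\big(|f|^2_{\mathcal E}+\|\theta\|^2/K\big)\le c_{k-1}\|\theta\|^2 .
$$
This completes the induction. Since $c_k\le2M$, we have $\mathbb Ev_k(y)^2\le3M$. $\blacksquare$

**Proof of Proposition 2.** Fix $j$, and drop it from $Q^j$, $\delta_t^j$ and $\xi_k^j$. Column $j$ of (3) reads
$$
\theta_k=\theta_{k-1}+\gamma\big[\xi_k(\phi)+\mathcal E_k(\phi,Q-\phi^\top\theta_{k-1})\big].
$$
Thus $m_k=\mathbb E\theta_k$ and $r_k=Q-\phi^\top m_k$ are as in Lemma 2 with $g=Q$.

*Bias.* Let $\bar r=\frac1K\sum_{k<K}r_k$, so that the bias is $-\bar r(x)$. Summing the recursion for $m_k$ gives $\mathcal E(\phi,\bar r)=\rho m_K$. With $\zeta^\circ$ and $h^\circ$ as in the proof of Lemma 3,
$$
\bar r(x)=\mathcal E(w,\bar r)=\mathcal E(h^\circ,\bar r)+\rho\,\zeta^{\circ\top}m_K .
$$
By (7), Lemma 2 and Cauchy–Schwarz,
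$$
|\bar r(x)|\le\big(2\sqrt2\|h^\circ\|_\mu+3\sqrt\rho\|\zeta^\circ\|\big)\varepsilon(Q)\le5\,\varepsilon(Q)\varepsilon(w).\tag{15}
$$

*Fluctuation.* The centered iterate $\tilde\theta_k=\theta_k-m_k$ satisfies
$$
\tilde\theta_k=\tilde\theta_{k-1}-\gamma\mathcal E_k(\phi,\phi^\top\tilde\theta_{k-1})+\gamma\big[\xi_k(\phi)+(\mathcal E_k-\mathcal E)(\phi,r_{k-1})\big].
$$
Taking the inner product with $\zeta_k$ and using (10), we get
$$
\zeta_k^\top\tilde\theta_k=\zeta_{k-1}^\top\tilde\theta_{k-1}-\gamma\phi(x)^\top\tilde\theta_{k-1}+\gamma\big[\xi_k(v_k)+(\mathcal E_k-\mathcal E)(v_k,r_{k-1})\big].
$$
Sum over $k=1,\dots,K$. Since $\zeta_K=0$ and $\tilde\theta_0=0$, we obtain the exact identity
$$
\phi(x)^\top\bar\theta-Q(x)-\frac1K\sum_k\xi_k(w)
=-\bar r(x)-\underbrace{\frac1K\sum_k\xi_k(h_k)}_{\text{Term}_1}+\underbrace{\frac1K\sum_k(\mathcal E_k-\mathcal E)(v_k,r_{k-1})}_{\text{Term}_2}.
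$$
In both terms, the $k$th summand has mean zero given cycles $k+1,\dots,K$. The summands of each term are therefore orthogonal in $L^2$.

For Term$_1$, the bound $\sum_t|\delta_t|\le Z$ and (6) give $\xi_k(h)^2\le2\tau Z^2\mathcal E_k(h,h)$ for every $h$. By the definition of $\Lambda$ and (11),
$$
\mathbb E\,\text{Term}_1^2\le26\Lambda H/K .
$$
For Term$_2$, Lemma 2 gives
$$
\|r_k\|_*^2/K\le(2+2\|m_k\|^2)/K\le2/K+3\varepsilon(Q)^2 .
$$
Then (12), (14) and Lemma 2 give
$$
\mathbb E\,\text{Term}_2^2\le54\gamma L\,\varepsilon(w)^2\big(7\varepsilon(Q)^2+2/K\big)\le49\,\varepsilon(Q)^2\varepsilon(w)^2+14H/K .
$$
Adding the square roots of these two bounds to (15) proves the proposition. $\blacksquare$

**Proof of Theorem 1.** Below, $C$ may change from line to line.

*Step 1: the clipped matrix.* Let $G$ be the matrix with rows $\frac1K\sum_k\xi_k(w_a)$, and put $G'=\check U-U-G$. Both $G$ and $\widetilde U-U$ are averages of $K$ centered i.i.d. matrices with fourth moments at most $C$. Hence
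$$
\mathbb E\|G\|^4+\mathbb E\|\widetilde U-U\|^4\le C/K^2 .
$$
Entrywise, $|G'|\le|G|+|\widetilde U-U|+b/\sqrt K$. For every $\gamma$, therefore,
$$
\|G'\|_{L^2}\le Cb/\sqrt K.\tag{16}
$$

Now let $\gamma$ be as in (ii), and put $N=\sqrt K\,(G-\widetilde U+U)$. Entrywise, $|\check U-\widehat U|=(|\widehat U-\widetilde U|-b/\sqrt K)_+$, so
$$
|G'|\le2|\widehat U-U-G|+(|N|-b)_+/\sqrt K .
$$
Proposition 2 bounds the first term by $C\Delta$ in $L^2$.

For the second term we use the Fuk–Nagaev inequality [21]. It states that centered i.i.d. variables $Y_k$ satisfy
$$
\mathbb P\Big(\Big|\sum_{k\le K}Y_k\Big|>y\sqrt K\Big)\le C\big(e^{-y^2/C}+K^{-1}y^{-4}\big),\qquad y>0,
$$
where $C$ depends only on an upper bound for $\mathbb EY_1^4$. Integrating against $2(y-b)\,dy$ over $y\ge b$ gives $\mathbb E(|N|-b)_+^2\le C(e^{-b^2/C}+1/K)$ for each entry. Since $\Delta\ge1/K$, we conclude that
$$
\|G'\|_{L^2}\le C\Delta+Ce^{-b^2/C}/\sqrt K.\tag{17}
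$$

*Step 2: the ratio.* For a $2\times3$ matrix $E$ with rows $E_0,E_1$, define $\ell(E)=(T_1E_0z-T_0E_1z)/D$. Take $E=\check U-U$, and write the rows of $\check U$ as $(J_a',P_a',T_a')$. Since $Uz=0$,
$$
(J_0'T_1'-J_1'T_0')-W(R)(P_0'T_1'-P_1'T_0')=T_1'E_0z-T_0'E_1z .
$$
The right side differs from $D\ell(E)$ by at most $C\|E\|^2$. If $\|E\|$ is below a small constant, the denominator $P_0'T_1'-P_1'T_0'$ differs from $D$ by at most $C\|E\|\le|D|/2$. The unclipped ratio is then within $C\|E\|^2$ of $W(R)+\ell(E)$, and the final clipping cannot increase the error. For larger $\|E\|$, the error is at most $2\overline W$. In both cases,
$$
|\widehat W-W(R)|\le|\ell(E)|+C\min\{\|E\|,\|E\|^2\}.
$$
Recall that $E=G+G'$. If $\|G'\|\le\|G\|$, then $\|E\|^2\le4\|G\|^2$. Otherwise $\|E\|\le2\|G'\|$. Hence
$$
|\widehat W-W(R)|\le|\ell(G)|+C\|G\|^2+C\|G'\| .
$$

*Step 3: the leading term.* We have $\ell(G)=\frac1K\sum_k\xi_k(w_*)z$, and
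$$
\delta_tz=\alpha\big(V(S_{t+1})-\mathbb E[V(S_{t+1})\mid X_t]\big).
$$
Orthogonality of these martingale differences gives $\mathbb E\,\ell(G)^2=\sigma^2/K$. Therefore
$$
\|\widehat W-W(R)\|_{L^2}\le\sigma/\sqrt K+C/K+C\|G'\|_{L^2}.
$$
Since $\sigma\le C$, (16) gives (i). Taking the smaller of (16) and (17), and using $1/K\le\min\{\Delta,b/\sqrt K\}$, gives (ii). $\blacksquare$

## Appendix C. Proof of Theorem 2

**Part (i).** We may assume $\sigma>0$. For $x\in\mathcal X$ and small $|h|$, let
$$
g(x,s')=\alpha w_*(x)\Big(V(s')-\sum_{s''}p(s''|x)V(s'')\Big),\qquad p_h(s'|x)=p(s'|x)\big(1+hg(x,s')\big).
$$
The Fisher information of one cycle is
$$
I(h)=\sum_x\mu_h(x)\sum_{s'}\frac{p(s'|x)g(x,s')^2}{1+hg(x,s')}.
$$
It is continuous, and $I(0)=\sigma^2$.

Differentiating $Q_h=u+\alpha\mathsf P_hQ_h$ at $h=0$ gives
$$
\dot Q(x_a)z=\alpha\sum_x\mu(x)w_a(x)\sum_{s'}p(s'|x)g(x,s')V(s').
$$
By Step 2 above, $\ell$ is the derivative of (1) with respect to $U$. So $\psi(h)=W_h(R)$ is smooth near $0$, and $\psi'(0)=\ell(\dot U)=\sigma^2$.

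Give $h$ the prior density $h_0^{-1}\cos^2(\pi h/(2h_0))$ on $[-h_0,h_0]$, whose Fisher information is $\pi^2/h_0^2$. The van Trees inequality [22] states that the Bayes risk of any estimator of $\psi(h)$ is at least
$$
\frac{(\mathbb E\psi'(h))^2}{K\,\mathbb EI(h)+\pi^2/h_0^2}.
$$
With $h_0=K^{-1/4}$, this equals $(\sigma^2+o(1))/K$.

**Part (ii).** *Construction.* Let $R=0$, and let $N$ be a large even number. The other states are $N$ middle states and two final states, denoted $+$ and $-$. For each $y\in\{\pm1\}^N$ with $\sum_iy_i=0$, define an arm as follows.

- From $(0,a)$, move to middle state $i$ with probability $(1+(-1)^a\omega_2y_i)/N$.
- From middle state $i$, under either action, move to $\pm$ with probability $(1\pm\omega_1y_i)/2$.
- From $\pm$, under either action, return to $0$.

The active action costs $\pm1$ in the final states and $0$ elsewhere. The passive action costs $1$ more in state $0$, and $2$ more in every other state. The null arm is obtained by replacing $\omega_1$ and $\omega_2$ by $0$. The five features are the indicators of $x_0$, of $x_1$, of the set of middle states, of $+$ and of $-$.

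Outside state $0$, the passive action is optimal exactly when $W\ge2$. In state $0$, its value exceeds that of the active action by $1+2\alpha^2\omega-W$. So the arm is indexable and has the threshold structure, with $W(0)=1+2\alpha^2\omega<2$. The null arm has $W(0)=1$.

We have $\tau=3$ and $D=T_0=T_1=1+\alpha+\alpha^2$, and we may take $\overline W=2$. This gives the first property. On the middle states,
$$
\mu(i)=1/N,\qquad Q^1(i)=\alpha\omega_1y_i,\qquad w_a(i)=\alpha\big(1+(-1)^a\omega_2y_i\big),
$$
while $Q^2$ and $Q^3$ are constant. Dropping the terms in $y_i$ leaves functions in the span of the features, with bounded coefficients. This gives the bounds on $\varepsilon_Q$ and $\varepsilon_w$.

Next, $|w_*(x_a)|=2$ and $|w_*(i)|\le2\omega_2$. The conditional variance of $V$ is at most $\omega_1^2$ at $x_a$, at most $1$ at a middle state, and $0$ at a final state. Hence $\sigma^2\le4\omega_1^2+4\omega_2^2$. The same computations give the claims about the null arm. For comparison, the ratio (1) evaluated at $\widetilde U$ has asymptotic variance $4\alpha^4(1-\omega^2)$, which justifies Remark 2.

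*Reduction.* Let $I_k$ be the middle state of cycle $k$, let $O_k$ be its final sign, and let $A^k$ be its first action. Draw $y$ uniformly. The triples $(A^k,y_{I_k},O_k)$ are i.i.d. and independent of $y$, and
$$
\mathbb P(A^k=a,\,O_k=o)=\tfrac14\big(1+(-1)^ao\,\omega\big).\tag{18}
$$
Given all the triples, the law of $(I_1,\dots,I_K)$ is invariant under relabeling of the middle states, and a repetition has probability at most $K^2/N$. This law is therefore within total variation $K^2/N$ of the uniform law on tuples of distinct states.

Let $\mathbb Q_\omega$ be the law under which the pairs $(A^k,O_k)$ are i.i.d. with law (18), and $(I_k)$ is an independent uniform tuple of distinct states. The mixture over $y$ is within total variation $K^2/N$ of $\mathbb Q_\omega$. Likewise, the law of the data under the null arm is within $K^2/N$ of $\mathbb Q_0$. Moreover,
$$
\mathbb E_{\mathbb Q_0}(d\mathbb Q_\omega/d\mathbb Q_0)^2=(1+\omega^2)^K\le e^{K\omega^2}.
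$$

*Conclusion.* Let $F=\{|\widehat W-1|\ge\alpha^2\omega\}$. By hypothesis and Markov's inequality, $F$ has probability at most $e^{-K\omega^2}/16$ on the null arm. By Cauchy–Schwarz, its probability under the mixture is at most
$$
\Big(\frac1{16}+\frac{K^2e^{K\omega^2}}N\Big)^{1/2}+\frac{K^2}N .
$$
This is at most $1/2$ once $N\ge16K^2e^{K\omega^2}$. Outside $F$, the distance from $\widehat W$ to $1+2\alpha^2\omega$ exceeds $\alpha^2\omega$. So for some $y$ the mean-square error is at least $\alpha^4\omega^2/2$. $\blacksquare$

## Appendix D. Proof of Corollary 1

All constants here depend only on $\lambda/\nu$, $R$ and $\overline W$. We use $p_s$ and $q_s$ from Appendix A.

*Cycle moments.* Choose $s_0>R$ with $p_{s_0}\le1/4$. Let $d_s=2$ for $s\ge s_0$, and let $d_s=(1+p_sd_{s+1})/q_s$ for $R<s<s_0$. The function $g(s)=\sum_{i=R+1}^sd_i$ has bounded increments. Its drift is at most $-1$ at every $s>R$, including $S_{\max}$.

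Azuma's inequality for the supermartingale $g(S_{t\wedge\tau})+t\wedge\tau$ gives
$$
\mathbb P(\tau>t\mid S_0=s)\le\exp\big(-(t-g(s))^2/(Ct)\big),\qquad s>R,\ t>g(s).
$$
From $R-1$ the return takes one step. Hence a cycle satisfies $\mathbb P(\tau>t)\le Ce^{-t/C}$, and $\mathbb E[\tau^2\mid X_0=(s,a)]\le C(1+s)^2$ on $\mathcal X$.

The queue grows by at most one per step. So $\|Q(s,a)\|\le C(1+s)^2$ and $Z\le C\tau^3$, and therefore $\mathbb EZ^4\le C$. Proposition 1 bounds $1/D$, and Theorem 1(i) gives part (i).

*The constants $L$ and $\Lambda$.* On every cycle, $0\le\mathcal E_1(f,f)\le2\sum_tf_t^2\le Z^2\|f\|_*^2$. For every $y\ge0$, it follows that
$$
[Y]\le y+K\,\mathbb E\big[YZ^2\mathbf 1\{Y>y\}\big].
$$
Since $\tau$ has an exponential tail and $\tau Z^2\le C\tau^7$, we get $L\le C\log K$ and $\Lambda\le C\log^7K$. Thus $\gamma=K^{-1/3}$ is admissible in Theorem 1(ii) for $K\ge C$. Smaller $K$ are covered by the bound $|\widehat W-W(R)|\le2\overline W$.

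*Approximation errors.* Let $l=\log^2K$. In (4), approximate each function by its restriction to $\{s\le R+l\}$. A cycle that leaves this set has $\tau>l$. The squared $\mu$-norm of each residual is therefore at most $C\,\mathbb E[Z^2\mathbf 1\{\tau>l\}]\le C/K$.

The squared norms of the coefficients are at most $Cl^5$ for $Q^j$ and $Cl$ for $w_a$. Since $\rho=K^{-2/3}$,
$$
\varepsilon_Q^2\le CK^{-2/3}\log^{10}K,\qquad\varepsilon_w^2\le CK^{-2/3}\log^2K .
$$
Hence $\Delta\le CK^{-2/3}\log^6K$. With $b=\log K$, the last term of (5) is at most $C/K$. This proves part (ii). $\blacksquare$
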